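# The computational cost of truthful and self-financing carpool prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Nie and Liu [2020] study carpool matching with bids on schedule displacement. They consider three ways to price the optimal matching: at the bids, by single-side reward (SSR), and by the Vickrey-Clarke-Groves (VCG) rule. We ask how much better a welfare-maximizing, individually rational policy can do. Let $\sigma$ bound the subsidy on each ride, and let $\gamma,\varepsilon\in[0,1]$ bound the gains from overreporting and underreporting, all as fractions of the ride's welfare. Such a policy exists exactly when $\sigma\ge-\gamma$. Mixtures of the three policies attain every feasible triple with $\sigma+2\gamma+\varepsilon\ge1$ in almost-linear time.

We prove that this boundary is a computational barrier. With $n$ participants, every policy beyond it needs, in the worst case, $n^{\Omega(1)}$ calls to a matching solver, and $n^{1+\Omega(1)}$ bits of communication when the route data are split between two parties. The mixtures need one call and $O(n\log^2n)$ bits. If $\sigma+3\gamma+\varepsilon<1$, which covers every strict improvement on the guarantees of SSR or VCG, the bounds rise to a nearly tight $\Omega(n/\log^2n)$ calls and $\Omega(n^2)$ bits. Under the $k$-cycle hypothesis, essentially quadratic time is then necessary as well. If deficits need only be avoided in total, every truthful policy still needs $\Omega(n^{3/2})$ bits. Whether this last bound is tight is left open.

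**Keywords:** carpool matching; schedule displacement; budget balance; payment computation; lower bounds

## 1 Introduction

A driver and a rider who share a car can seldom both arrive when they wish. In the carpool matching (CaMa) problem of Li, Nie and Liu [2020], each participant reports what a unit of schedule displacement costs her, and the platform chooses the pairs and departure times that maximize welfare. The platform would like its prices to keep participants willing to travel, to discourage false reports and to need no subsidy.

Each of the three policies in that study gives up one of these aims. Pricing at the bids invites overreporting. VCG is truthful but runs a deficit. SSR, which pays the VCG bonus only to the displaced member of a pair, covers the cost of every ride and deters overreporting, but it invites underreporting.

The aims do not conflict in this model: a standard Groves policy meets them all (Section 4). That policy, however, re-solves the matching problem for each displaced participant. The published algorithms for VCG and SSR also re-solve it repeatedly, but for them the repetition is avoidable, because one matching and two shortest-path computations give all their prices. The question is therefore whether some equally cheap policy has better guarantees.

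We show that none does. Consider policies that maximize welfare exactly and are individually rational. Grade each by three worst-case constants, measured as fractions of a ride's welfare: the subsidy $\sigma$ on the ride, the gain $\gamma\in[0,1]$ from overreporting, and the gain $\varepsilon\in[0,1]$ from underreporting. Table 1 summarizes the results.

**Table 1:** Worst-case cost of a feasible guarantee ($\sigma\ge-\gamma$), with $n$ participants and input size $m$. Only the time lower bound assumes the $k$-cycle hypothesis.

| Guarantee | Solver calls | Bits | Time |
|---|---|---|---|
| $\sigma+2\gamma+\varepsilon\ge1$ | $1$ | $O(n\log^2n)$ | $m^{1+o(1)}$ |
| $\sigma+2\gamma+\varepsilon<1$ | $n^{\Omega(1)}$ | $n^{1+\Omega(1)}$ | no lower bound claimed |
| $\sigma+3\gamma+\varepsilon<1$ | $\Omega(n/\log^2n)$ | $\Omega(n^2)$ | at least $m^{2-o(1)}$ |
| any | at most $n/2+1$ | $O(n^2\log n)$ | at most $m^{2+o(1)}$ |

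The plane $\sigma+2\gamma+\varepsilon=1$ passes through the three policies of Li et al. Among policies that never reward overreporting ($\gamma=0$), the second and third rows describe the same region. Crossing the plane then raises the cost at once from one call to nearly one call per participant.

The reason is that the bonus owed to a displaced driver depends on whether the market could be rearranged to serve her on time. This is a reachability question whose source and target both depend on the driver, whereas the VCG bonuses of all drivers come from a single source. The difficulty in the proof is that a policy might avoid the question by overpaying. We build markets in which overpayment at one bid forces excessive subsidy or manipulation at another.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 gives the upper bounds. Section 5 proves the lower bounds, and Section 6 treats a budget pooled across rides. Section 7 gives an example and Section 8 concludes.

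## 2 Related studies

Deficit control in ridesharing usually relaxes another requirement. Kamar and Horvitz [2009] relax truthfulness, following Parkes et al. [2001], who scale down or truncate VCG bonuses and measure the resulting incentive to misreport. Zhao et al. [2014], Schwarzstein and Schouery [2020] and Iwase et al. [2021] relax efficiency. Li et al. [2020] restrict the direction of misreports, citing the impossibility theorem of Myerson and Satterthwaite [1983].

A second line of work asks whether payments are harder to compute than allocations. Nisan and Ronen [2001] raised the question for shortest paths, and Hershberger et al. [2007] gave a lower bound for directed graphs in a restricted model. Fadel and Segal [2009] posed it for communication. Babaioff et al. [2013] proved an overhead linear in the number of players for normalized payments, and Dobzinski and Ron [2021] constructed domains in which every truthful payment rule has exponential overhead. Randomized payments can remove such overheads at the price of risk [Babaioff et al., 2015, Wilkens and Sivan, 2015]. In assignment markets, VCG payments are extreme dual solutions and hence cheap [Demange, 1982, Leonard, 1983].

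We borrow two tools from graph algorithms. One is the conditional hardness of reachability between many specified pairs [Dalirrooyfard et al., 2022, Theorem C.3]. The other is the embedding of set disjointness in graphs that avoid short cycles [e.g. Drucker et al., 2014].

In the lower bounds cited above, truthfulness itself is expensive. Here truthful prices are cheap and self-financing prices are cheap, but their combination is expensive, even approximately. We know of no earlier bound of this kind for matching markets.

## 3 Problem setting

### 3.1 Markets and policies

Suppose driver $i$ needs time $h_{ij}$ to reach rider $j$, time $h_j$ to carry her, and time $h'_{ji}$ to continue to her own destination. Let $\tau_i,\tau_j$ be their desired arrival times, and let $\beta>\alpha>0$ be the platform's unit rates for riders and drivers. The pair matters only through its *gross surplus* and its *schedule gap*,

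$$c_{ij}=\beta h_j-\alpha(h_{ij}+h_j+h'_{ji}),\qquad D_{ij}=|\tau_i-\tau_j-h'_{ji}|.$$

A *market* consists of $n$ participants and the list $E$ of pairs with $c_{ij}\ge0$, together with their values $c_{ij},D_{ij}$. Other pairs are never worth matching. The size of the market is $m=n+|E|$. Every such list can occur.

**Lemma 1.** *For any $\beta>\alpha>0$, every market arises from shortest travel times in a two-way road network with $O(m)$ links.*

*Proof:* See Appendix A. □

Each participant $v$ bids a cost $b_v\ge0$ per unit of displacement. A *solution* is a matching with a departure time for each pair. It gives displacements with $\xi_i+\xi_j\ge D_{ij}$ on each matched pair, and $\xi_v=0$ for unmatched $v$. Either member of a pair can be made punctual by displacing the other by $D_{ij}$. Welfare is the sum of $c_{ij}-b_i\xi_i-b_j\xi_j$ over matched pairs.

It is optimal to put the whole gap on the lower bidder [Li et al., 2020, Lemma 1]. The maximum welfare $V$ is thus the maximum weight of a matching under the weights

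$$a_{ij}=c_{ij}-D_{ij}\min(b_i,b_j).$$

Let $V_{-v}$ be the maximum welfare without $v$, and let $V^v$ be the maximum welfare subject to $\xi_v=0$. Neither depends on $b_v$. The value $V^v$ is what $V$ becomes when $b_v$ is at least every other bid.

**Definition 1 (Policy).** *A policy assigns to each market and bid vector $b$ a welfare-maximizing solution and bonuses $\rho_v(b)\ge0$, which are zero for unmatched participants. In a matched pair, driver $i$ is paid $\alpha(h_{ij}+h_j+h'_{ji})+b_i\xi_i+\rho_i$ and rider $j$ is charged $\beta h_j-b_j\xi_j-\rho_j$.*

Efficiency and individual rationality, as Li et al. define them, are thus built in. The platform earns $a_{ij}-\rho_i-\rho_j$ on a ride. A participant whose true cost is $b_v$ and who reports $z$ has utility $\rho_v(z,b_{-v})+(z-b_v)\xi_v(z,b_{-v})$. Her gain from the misreport is

$$G_v(z)=\rho_v(z,b_{-v})+(z-b_v)\,\xi_v(z,b_{-v})-\rho_v(b).$$

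Let $A_v(b)$ be the weight of her pair at $b$, or zero if she is unmatched.

**Definition 2 (Guarantees).** *Fix a real $\sigma$ and $\gamma,\varepsilon\in[0,1]$. A $(\sigma,\gamma,\varepsilon)$-policy satisfies, for all markets, bids and participants:*

- **(S)** $\rho_i+\rho_j\le(1+\sigma)a_{ij}$ *for every matched pair $ij$;*
- **(O)** $G_v(z)\le\gamma A_v(b)$ *for all $z>b_v$;*
- **(U)** $G_v(z)\le\varepsilon A_v(b)$ *for all $0\le z<b_v$.*

A negative $\sigma$ is a guaranteed commission. A $(0,0,0)$-policy is truthful and loses money on no ride.

### 3.2 Measures of computational cost

Policies are defined for real data, but we charge only for computing them on integer data bounded by a polynomial in $n$. An algorithm may be randomized and must output all bonuses correctly with probability at least $2/3$. We use three measures.

- **Time** is measured on the word RAM.
- **Communication.** The bids are public. The drivers are split between two parties, Alice and Bob, each of whom knows the listed pairs of her or his own drivers. We count the bits they exchange, allowing shared randomness.
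- **Solver calls.** The algorithm sees the participants and bids but accesses the pairs only through a solver. A call names a set of participants and polynomially bounded integer bids for them. It returns an optimal matching of that submarket, the data of the matched pairs, $V$, and every $V_{-v}$. The algorithm must meet its guarantees whichever deterministic rule the solver uses to break ties.

**Lemma 2.** *A solver call can be answered deterministically in time $m^{1+o(1)}$, and also with $O(n\log^2n)$ bits of communication.*

*Proof:* See Appendix B. □

A lower bound of $B$ bits therefore implies a lower bound of $\Omega(B/(n\log^2n))$ calls. Our lower bounds on time, and only those, use the following conjecture [Ancona et al., 2019].

**Assumption 1 ($k$-cycle hypothesis).** *For every $\lambda>0$ there is a $k$ such that no randomized algorithm detects a directed $k$-cycle in a digraph with $m$ arcs in time $O(m^{2-\lambda})$.*

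The related 3SUM and APSP hypotheses were recently refuted [Alman and Vassilevska Williams, 2026]. We use neither, and we know of no refutation of Assumption 1.

## 4 Attainable guarantees

We begin with the least bonus that limits overreporting.

**Lemma 3.** *If every schedule gap equals $1$, a policy satisfying (O) pays $\rho_v(b)\ge V-V^v-\gamma A_v(b)$.*

*Proof:* We may assume $V>V^v$. Choose $0<t<V-V^v$ such that $z=b_v+t$ differs from all other bids. Some optimal solution at $b$ has $\xi_v\le1$, so the optimum at $(z,b_{-v})$ is at least $V-t>V^v$. Every optimal solution there consequently displaces $v$. Since $z$ is positive and differs from her partner's bid, the displacement is exactly $1$. Reporting $z$ thus gives her utility at least $t$, and (O) yields $\rho_v(b)\ge t-\gamma A_v(b)$. Let $t$ tend to $V-V^v$. □

Fix any rule for choosing an optimal solution that displaces at most one member of each pair. Table 2 lists four ways to price it.

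**Table 2:** Four policies.

| Policy | Bonus $\rho_v$ | $(\sigma,\gamma,\varepsilon)$ |
|---|---|---|
| Bid price | $0$ | $(-1,1,0)$ |
| SSR | $V-V_{-v}$ if $\xi_v>0$, otherwise $0$ | $(0,0,1)$ |
| VCG | $V-V_{-v}$ | $(1,0,0)$ |
| Punctual pivot | $V-V^v$ | $(0,0,0)$ |

The first three come from Li et al. Their Algorithm 2 also rewards the lower bidder when $D_{ij}=0$; we follow their verbal description of SSR, which rewards only displacement. The fourth is the Groves [1973] policy normalized at the least favorable type, a standard construction [Krishna and Perry, 1998].

**Lemma 4.** *The policies have the guarantees shown in Table 2.*

*Proof:* Deleting $v$'s pair from the chosen solution gives

$$0\le V-V^v\le V-V_{-v}\le A_v,$$

and $V^v=V$ whenever $\xi_v=0$. This proves (S) in all four cases.

Under VCG and the punctual pivot, $v$'s utility is the true welfare of the chosen solution minus a term that she cannot affect. Both policies are therefore truthful.

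Under the other two policies, no report gives more utility than it does under VCG. Hence no report gives more than $V-V_{-v}\le A_v$, which proves the two entries equal to $1$. Under bid pricing, an underreport gives utility $(z-b_v)\xi_v\le0$.

It remains to consider an overreport under SSR. If $\xi_v(b)>0$, truth already gives $V-V_{-v}$. If $\xi_v(b)=0$, raising her bid leaves the chosen solution at welfare $V$ and takes every solution that displaces her strictly below $V$. She remains undisplaced, with utility zero. □

**Proposition 1.** *A $(\sigma,\gamma,\varepsilon)$-policy exists if and only if $\sigma\ge-\gamma$, and in that case $n/2+1$ solver calls suffice. If also $\sigma+2\gamma+\varepsilon\ge1$, a convex combination of bid pricing, SSR and VCG is such a policy, and one call suffices.*

*Proof:* Take a single pair with $c=D=1$ and bids $0$ and $1$. Lemma 3 gives the lower bidder a bonus of at least $1-\gamma$, so (S) requires $\sigma\ge-\gamma$.

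For a fixed choice of solutions, a convex combination of bonuses has the same combination of guarantees. Weight $\gamma$ on bid pricing and $1-\gamma$ on the punctual pivot gives $(-\gamma,\gamma,0)$. This takes one call for $V$ and one for each displaced participant.

For the last claim, put weight $w_1=\gamma$ on bid pricing, $w_2=\min(\varepsilon,1-\gamma)$ on SSR and $w_3=1-w_1-w_2$ on VCG. The guarantee is $(w_3-w_1,w_1,w_2)$, and

$$w_3-w_1=\max(1-2\gamma-\varepsilon,\,-\gamma)\le\sigma. \qquad\square$$

Together with Lemma 2, and the protocol in which Alice sends all her data, this proves the upper bounds in Table 1.

## 5 Lower bounds under a budget for each ride

### 5.1 A market that tests reachability

Take a loopless digraph $\Gamma$ on a vertex set $U$, and *queries* $(s_q,t_q)\in U\times U$ for $q=1,\dots,Q$. The *query graph* has an arc $q\to q'$ whenever $t_{q'}$ is reachable from $s_q$ in $\Gamma$. A loop in the query graph counts as a cycle of length one.

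Fix integers $g,K\ge1$ and indices $p_q\in\{1,\dots,K\}$. Only $K=1$ is needed before Section 6. The *test market* has the following participants.

- Each $u\in U$ has a *vertex driver* $d_u$ bidding $1$ and a rider $r_u$ bidding $3$.
- Each query has an *entry driver* $e_q$ bidding $1$ and an *exit rider* $x_q$ bidding $3$.
- Each query has $K$ riders $f_{q,p}$, called *feeders*, bidding $0$.
- Each query has $K$ drivers $i_{q,p}$, called *probes*. The *active* probe $i_{q,p_q}$ bids $1$ and the others bid $3$.

There are $N=|U|+Q(K+1)$ participants on each side. Table 3 lists the pairs.

**Table 3:** Pairs of the test market. Every schedule gap is $1$.

| Kind | Pairs | $c$ | Weight |
|---|---|---|---|
| Route | $d_ur_u$; $d_ur_w$ for each arc $uw$; $e_qr_{s_q}$; $d_{t_q}x_q$ | $2$ | $1$ |
| Feeder | $e_qf_{q,1}$; $i_{q,p}f_{q,p}$; $i_{q,p}f_{q,p+1}$ for $p<K$ | $1$ | $1$ |
| Exit | $i_{q,p}x_q$ | $2+1/g$ | $1+1/g$ if active, at most $0$ otherwise |

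To obtain integer data, multiply all surpluses and bids by the constant $g$. Every estimate below scales accordingly.

Let $M$ consist of all pairs $d_ur_u$ and, for each $q$, the pairs

$$e_qf_{q,1},\qquad i_{q,p}f_{q,p+1}\ \ (p<p_q),\qquad i_{q,p_q}x_q,\qquad i_{q,p}f_{q,p}\ \ (p>p_q).$$

This perfect matching gives every driver one of her heaviest pairs. Hence $V=N+Q/g$, and every optimal matching does the same. In particular, each active probe rides with her exit rider, is displaced by $1$, and has a ride of weight $1+1/g$.

Now fix a query $q$ and write $i$ for its active probe. Let $b(z)$ be the bid vector with her bid changed to $z$, so that $b(1)$ is the original. The next two lemmas hold for every policy satisfying (O) and (U).

**Lemma 5.** *If $q$ lies on no cycle of length at most $g$ in the query graph, then*

$$\rho_i(b(1))\ge(1+1/g)(1-\gamma).$$

*Proof:* By Lemma 3, it suffices to show that every matching at $b(3)$ has weight at most $N+Q/g-1-1/g$. We may discard pairs of nonpositive weight. The remaining pairs have weight $1$, except for $Q-1$ exit pairs of weight $1+1/g$. A matching that is not perfect therefore has weight at most $N-1+(Q-1)/g$, as required.

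Consider a perfect matching. Let $S$ be the set of queries for which it uses no exit pair. Then $q\in S$, and the weight is $N+(Q-|S|)/g$. For $q'\in S$, the $K$ probes of $q'$ take all $K$ of its feeders, so $e_{q'}$ is matched with $r_{s_{q'}}$.

Call $d_w$ the *successor* of the driver matched with $r_w$. Distinct drivers have distinct successors, and no entry driver is a successor. The chains of successors starting at the drivers $e_{q'}$, $q'\in S$, are therefore disjoint and free of repetition. The chain from $e_{q'}$ traces a path in $\Gamma$ from $s_{q'}$. It ends at a vertex driver matched with an exit rider $x_{\pi(q')}$, so the path ends at $t_{\pi(q')}$ and $\pi(q')\in S$.

By disjointness, $\pi$ is a permutation of $S$. Each $q'\to\pi(q')$ is an arc of the query graph, so the cycle of $\pi$ through $q$ has length at least $g+1$. Thus $|S|\ge g+1$, which gives the bound. □

**Lemma 6.** *Suppose $t_q$ is reachable from $s_q$, and let $1+1/g<z\le3$.*

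*(a) At $b(z)$ the maximum welfare is $V'=N+(Q-1)/g$. The probe $i$ is matched with a feeder, $\xi_i=0$ and $A_i=1$.*

*(b) At $b(z)$ every feeder and every vertex driver has a bonus of at least $1-\gamma$.*

*(c) $\rho_i(b(1))\le\rho_i(b(z))+z-1+\varepsilon$.*

*Proof:* (a) At $b(z)$ the pair $ix_q$ weighs less than $1$. Summing each driver's heaviest weight gives $V'$, and so does summing each rider's.

To attain $V'$, take a simple path from $s_q$ to $t_q$ and modify $M$. Match $i_{q,p}$ with $f_{q,p}$ for all $p$, and $e_q$ with $r_{s_q}$. Match $d_u$ with $r_w$ for each arc $uw$ of the path, and $d_{t_q}$ with $x_q$. The result has weight $V'$.

Every optimal matching therefore gives each participant a heaviest pair. For $i$ this is a feeder pair, and she is punctual because the feeder bids less.

(b) Such a participant $v$ has $A_v=1$. Raising her bid to $3$ makes all her pairs nonpositive and changes no other pair. Summing heaviest weights over her side gives $V^v\le V'-1$. Now apply Lemma 3.

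(c) If $i$'s true cost is $z$ and she reports $1$, she is displaced by $1$ and has utility $\rho_i(b(1))-(z-1)$. By (U) and (a), this is at most $\rho_i(b(z))+\varepsilon$. □

The budget turns these estimates into a test.

**Lemma 7.** *Let $K=1$ and $\Delta=1-\sigma-(2+1/g)\gamma-\varepsilon>0$. Put $T=(1+1/g)(1-\gamma)$. In the test market, every $(\sigma,\gamma,\varepsilon)$-policy pays the probe of query $q$ a bonus of*

- *at least $T$, if $q$ lies on no cycle of length at most $g$ in the query graph;*
- *at most $T-\Delta$, if $t_q$ is reachable from $s_q$.*

*Proof:* The first case is Lemma 5. In the second, let $1+1/g<z\le3$. At $b(z)$ the probe shares a ride of weight $1$ with a feeder whose bonus is at least $1-\gamma$. By (S), $\rho_i(b(z))\le\sigma+\gamma$. Letting $z$ decrease to $1+1/g$ in Lemma 6(c) gives

$$\rho_i(b(1))\le 1/g+\sigma+\gamma+\varepsilon=T-\Delta.\qquad\square$$

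The altered bids $b(z)$ occur only in the analysis. A single evaluation of the policy tests all $Q$ queries at once.

### 5.2 Main result

We use the set disjointness theorem [Kalyanasundaram and Schnitger, 1992, Razborov, 1992]. If Alice and Bob hold subsets of a set of size $B$, then deciding whether the subsets intersect, with any constant error below $1/2$, takes $\Omega(B)$ bits.

**Proposition 2.** *Fix constants $\sigma,\gamma,\varepsilon$ and any $(\sigma,\gamma,\varepsilon)$-policy.*

*(a) Suppose $\sigma+2\gamma+\varepsilon<1$, and let $g$ be a positive integer with $\sigma+(2+1/g)\gamma+\varepsilon<1$. Computing the policy takes $\Omega(n^{1+1/(2g)})$ bits and $\Omega(n^{1/(2g)}/\log^2n)$ solver calls in the worst case.*

*(b) Suppose $\sigma+3\gamma+\varepsilon<1$. Computing the policy takes $\Omega(n^2)$ bits and $\Omega(n/\log^2n)$ calls in the worst case. Under Assumption 1, it cannot be done in time $O(m^{2-\lambda})$ for any $\lambda>0$.*

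*Proof:* Take $K=1$, and in part (b) take $g=1$.

*Communication and calls.* Let $H$ be a bipartite graph with sides $\{1,\dots,Q\}$ and $Y$, where $|Y|=Q$, and with no cycle of length at most $2g$. For $g=1$ we take the complete bipartite graph, with $Q^2$ edges.

For general $g$, the deletion method of Erdős [1959] gives $\Omega(Q^{1+1/(2g)})$ edges. Keep each edge independently with probability $Q^{-1+1/(2g)}$. The expected number of cycles of length at most $2g$ is at most $gQ$, and we delete one edge from each.

Give Alice a set $E_A$ of edges of $H$, and Bob a set $E_B$. Let $\Gamma$ have distinct vertices $s_q,t_q$ for each $q$, together with the vertices of $Y$. Its arcs are

$$s_q\to y\quad(qy\in E_A),\qquad\qquad y\to t_q\quad(qy\in E_B).$$

The test market has $n=10Q$ participants. Alice holds the drivers $d_{s_q}$ and Bob holds the rest, so each can form the required input without communication.

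If $E_A$ and $E_B$ share an edge $qy$, then $t_q$ is reachable from $s_q$. By Lemma 7, some probe receives at most $T-\Delta$.

Suppose instead that they are disjoint. Orient $E_A$ toward $Y$ and $E_B$ away from $Y$. A cycle of length at most $g$ in the query graph would give a closed directed walk, and hence a directed cycle, of length at most $2g$ in this orientation. Disjointness excludes length two, so this would be a cycle of $H$, which is impossible. By Lemma 7, every probe receives at least $T$.

The bonuses thus decide disjointness on the edge set of $H$. This proves both communication bounds, and Lemma 2 gives the bounds on calls.

*Time.* Given a digraph with $m$ arcs and no isolated vertices, color its vertices independently and uniformly with residues modulo $k$ [Alon et al., 1995]. Keep only the arcs along which the color increases by one. Split each vertex $q$ of color zero into $s_q$, carrying its outgoing arcs, and $t_q$, carrying its incoming arcs.

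A path from $s_q$ to $t_q$ is a $k$-cycle of the original digraph. Any given $k$-cycle yields such a path with probability at least $k^{-k}$.

The test market has size $O(m)$. For $g=1$ the two cases of Lemma 7 are exhaustive, so the bonuses answer every query. A number of repetitions depending only on $k$ then detects a $k$-cycle. An $O(m^{2-\lambda})$ algorithm for the policy would do this for every $k$, contradicting Assumption 1. □

Condition (S) was used only to bound the bonus of a punctual probe. The bounds in (b) therefore also hold, whatever the budget, for any policy with $\gamma=0$ and $\varepsilon<1$ that keeps SSR's principle of paying no bonus to punctual participants.

### 5.3 Random bonuses

Sampling can replace computation by risk, as in the work cited in Section 2. The test market determines the rate of exchange up to logarithmic factors.

**Proposition 3.** *Let $\sigma\ge-\gamma$ and $\sigma+3\gamma+\varepsilon<1$, and let $\kappa\in\{1,\dots,n\}$. Consider algorithms that output random nonnegative bonuses whose expectations form a $(\sigma,\gamma,\varepsilon)$-policy and whose variances are at most $\kappa(\max_vA_v)^2$. Some such algorithm makes at most $\lceil n/\kappa\rceil+1$ solver calls. Every such algorithm makes $\Omega(n/(\kappa\log^3n))$ calls in the worst case.*

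*Proof:* Divide the participants into $\kappa$ groups of size at most $\lceil n/\kappa\rceil$, and draw one group uniformly. Pay its members the bonus $\kappa(1-\gamma)(V-V^v)$, and pay no other bonus. The expectations form the first policy in the proof of Proposition 1, and each variance is at most $\kappa A_v^2$.

Conversely, in the test market with $g=K=1$ we have $A_v\le2$. By Chebyshev's inequality, the mean of $O(\kappa)$ independent runs estimates a given expected bonus within $\Delta/3$ with probability at least $2/3$. Medians of $O(\log n)$ such means estimate all of them simultaneously. So $O(\kappa\log n)$ runs decide disjointness on a set of size $\Omega(n^2)$, and Lemma 2 gives the bound. □

## 6 Lower bounds under a pooled budget

A platform may let profitable rides pay for unprofitable ones. Lemma 7 then fails. When one probe raises her bid, the rearranged market may lower the bonuses owed to the other probes, and the savings can finance an overpayment to her. Using many probes per query restores the argument, because the savings are only $O(Q)$ and cannot cover all $K$ of them.

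**Proposition 4.** *Consider a policy that satisfies (O) with $\gamma=0$ and (U) with a constant $\varepsilon<1/2$, and whose total deficit $\sum_v\rho_v-V$ never exceeds $V/\sqrt n$. Computing it takes $\Omega(n^{3/2})$ bits and $\Omega(\sqrt n/\log^2n)$ solver calls in the worst case. Under Assumption 1, it cannot be computed in time $O(m^{3/2-\lambda})$ for any $\lambda>0$.*

In particular, this covers every efficient, individually rational, truthful and weakly budget-balanced policy.

*Proof:* Let $L=|U|$ be large and put $\mu=1-2\varepsilon$. Choose

$$g=1,\qquad Q=\lfloor\mu\sqrt L/100\rfloor,\qquad K=\lceil L/Q\rceil,$$

and draw the indices $p_q$ independently and uniformly. Then $n=2N\le8L$. Fix a query $q$ with active probe $i$. If $t_q$ is not reachable from $s_q$, Lemma 5 gives $\rho_i(b(1))\ge2$.

Suppose it is reachable, and condition on the indices of the other queries. At $b(3)$ all probes of $q$ bid $3$, so *this bid vector does not depend on $p_q$*.

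By Lemma 6(a), the welfare at $b(3)$ is $N+Q-1\le n$. The deficit there is consequently at most $\sqrt n\le3\sqrt L$. By Lemma 6(b), the $N-Q$ feeders and vertex drivers each receive at least $1$. All bonuses are nonnegative, so

$$\sum_{p=1}^K\rho_{i_{q,p}}(b(3))\le 2Q+3\sqrt L\le5\sqrt L.$$

The average term is at most $5\sqrt L/K\le\mu/20$. By Markov's inequality, $\rho_i(b(3))\le\mu/2$ with probability at least $9/10$ over $p_q$.

For $2<z<3$, the probe is punctual at $b(z)$. Applying (U) to true cost $3$ and report $z$ gives $\rho_i(b(z))\le\rho_i(b(3))+\varepsilon$. Combine this with Lemma 6(c) and let $z$ decrease to $2$. With probability at least $9/10$,

$$\rho_i(b(1))\le1+2\varepsilon+\mu/2=2-\mu/2.$$

So a bonus below $2$ certifies that $t_q$ is reachable from $s_q$, and any given reachable query is detected with probability at least $9/10$.

For communication, use the digraph in the proof of Proposition 2, with $H$ complete bipartite and $|Y|=L-2Q$. The bonuses decide disjointness on $Q|Y|=\Omega(n^{3/2})$ elements, with error at most $1/3+1/10<1/2$. Lemma 2 gives the bound on calls.

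For time, pad the color-coded digraph with isolated vertices so that $L=\Theta(m)$. Divide its queries into $O(\sqrt m)$ batches of size $Q$, repeating queries if necessary. Each batch gives a market of size $O(m)$, which we evaluate $O(\log m)$ times to control the algorithm's error. An $O(m^{3/2-\lambda})$ algorithm would then detect $k$-cycles in time $O(m^{2-\lambda}\log m)$ for every $k$, contradicting Assumption 1. □

## 7 Illustrative example

Take $U=\{s,t\}$, the single query $(s,t)$, and $g=K=1$. The test market has four drivers and four riders. Whether or not $\Gamma$ contains the arc $st$, the optimal matching is $\{d_sr_s,\ d_tr_t,\ ef,\ ix\}$, with welfare $5$. In both cases the VCG bonus is $2$ for $i$ and $x$ and $1$ for everyone else.

The arc matters only if $i$ must be punctual. With the arc, the matching $\{if,\ er_s,\ d_sr_t,\ d_tx\}$ gives $V^i=4$. Without it, $V^i=3$. Table 4 shows the resulting prices.

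**Table 4:** Bonus of the probe and profit of the platform.

| Policy | Bonus, no arc | Bonus, arc | Profit, no arc | Profit, arc |
|---|---|---|---|---|
| Bid price | 0 | 0 | 5 | 5 |
| SSR | 2 | 2 | 0 | 0 |
| VCG | 2 | 2 | −5 | −5 |
| Punctual pivot | 2 | 1 | 0 | 1 |

The three cheap policies ignore the unused pair $d_sr_t$. By Lemma 7, every truthful policy that finances each ride must detect it.

## 8 Conclusions

Among efficient and individually rational policies with a budget for each ride, mixtures of the three policies of Li et al. attain every worst-case guarantee $(\sigma,\gamma,\varepsilon)$ that is available with $n^{o(1)}$ solver calls. In particular, reducing SSR's vulnerability to underreporting by any constant, while keeping its other guarantees, takes nearly as many calls as removing the vulnerability altogether.

Two gaps remain. For a pooled budget, we place the number of calls only between $\Omega(\sqrt n/\log^2n)$ and $n/2+1$. In the strip $\sigma+2\gamma+\varepsilon<1\le\sigma+3\gamma+\varepsilon$, we show that the number of calls is polynomial in $n$ but do not determine the exponent. All the lower bounds concern exact welfare maximization on worst-case networks. Approximate efficiency and planar or Euclidean geography may allow cheaper policies.

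## References

J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4), 1995.

B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein. Algorithms and hardness for diameter in dynamic graphs. In *ICALP*, 2019.

M. Babaioff, L. Blumrosen, and M. Schapira. The communication burden of payment determination. *Games and Economic Behavior*, 77(1), 2013.

M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 62(2), 2015.

J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, and D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. In *FOCS*, 2022. arXiv:2208.02526.

J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*, 2023.

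L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

M. Dalirrooyfard, C. Jin, V. Vassilevska Williams, and N. Wein. Approximation algorithms and hardness for $n$-pairs shortest paths and all-nodes shortest cycles. In *FOCS*, 2022. arXiv:2204.03076.

G. Demange. Strategyproofness in the assignment market game. Working paper, École Polytechnique, 1982.

S. Dobzinski and S. Ron. The communication complexity of payment computation. In *STOC*, 2021. arXiv:2012.14623.

A. Drucker, F. Kuhn, and R. Oshman. On the power of the congested clique model. In *PODC*, 2014.

P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 11, 1959.

R. Fadel and I. Segal. The communication cost of selfishness. *Journal of Economic Theory*, 144(5), 2009.

T. Groves. Incentives in teams. *Econometrica*, 41(4), 1973.

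J. Hershberger, S. Suri, and A. Bhosle. On the difficulty of some shortest path problems. *ACM Transactions on Algorithms*, 3(1), 2007.

T. Iwase, S. Stein, and E. H. Gerding. A polynomial-time, truthful, individually rational and budget balanced ridesharing mechanism. arXiv:2105.11292, 2021.

B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4), 1992.

E. Kamar and E. Horvitz. Collaboration and shared plans in the open world: Studies of ridesharing. In *IJCAI*, 2009.

V. Krishna and M. Perry. Efficient mechanism design. Working paper, 1998.

H. B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy*, 91(3), 1983.

R. Li, Y. Nie, and X. Liu. Pricing carpool rides based on schedule displacement. SSRN, doi:10.2139/ssrn.3529517, 2020.

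R. B. Myerson and M. A. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 29(2), 1983.

N. Nisan and A. Ronen. Algorithmic mechanism design. *Games and Economic Behavior*, 35, 2001.

D. C. Parkes, J. Kalagnanam, and M. Eso. Achieving budget-balance with Vickrey-based payment schemes in exchanges. In *IJCAI*, 2001.

A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2), 1992.

L. Y. Schwarzstein and R. C. S. Schouery. Budget-balanced and strategy-proof auctions for multi-passenger ridesharing. arXiv:2007.09182, 2020.

C. A. Wilkens and B. Sivan. Single-call mechanisms. *ACM Transactions on Economics and Computation*, 3(2), 2015.

D. Zhao, D. Zhang, E. H. Gerding, Y. Sakurai, and M. Yokoo. Incentives in ridesharing with deficit control. In *AAMAS*, 2014.

## A Proof of Lemma 1

Choose $\Lambda>3\max_{ij\in E}(D_{ij}+c_{ij}/\alpha)$ and put $h=2\alpha\Lambda/(\beta-\alpha)$. Give each participant her own origin and destination. Join each rider's origin to her destination by a link of length $h$.

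For each $ij\in E$, add two *access links*. One joins the two origins and has length $\Lambda-D_{ij}-c_{ij}/\alpha$. The other joins the two destinations and has length $\Lambda+D_{ij}$. Every access link has length strictly between $2\Lambda/3$ and $4\Lambda/3$.

Let all riders wish to arrive at time $\tau$ and all drivers at time $\tau+\Lambda$, with $\tau$ large enough that the required departure times are nonnegative.

Any route from an origin to a destination crosses a link of length $h$, so $h_j=h$. A simple route between a driver's origin and a rider's origin is either a direct link or uses at least three access links, in which case it is longer than $2\Lambda$. The same holds for their destinations.

For $ij\in E$, the direct links are therefore shortest. The gross surplus is $(\beta-\alpha)h-\alpha(2\Lambda-c_{ij}/\alpha)=c_{ij}$, and the gap is $|\Lambda-(\Lambda+D_{ij})|=D_{ij}$. For $ij\notin E$, both access times exceed $2\Lambda$ or are infinite, so the gross surplus is negative. □

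For the test markets, $\Lambda$ is a constant and each access link depends on one pair only. The time and communication bounds therefore persist when the network is supplied with the input, with each party receiving the access links of its own drivers.

## B Proof of Lemma 2

Compute a maximum-weight matching $M$. By complementary slackness, the optimal dual solutions are the vectors $y\ge0$ that satisfy $y_i+y_j\ge a_{ij}$ on $E$, with equality on $M$, and that vanish on unmatched participants. The largest value of $y_v$ among them is $V-V_{-v}$ [Demange, 1982, Leonard, 1983].

Negate the riders' variables and add a reference variable fixed at zero. The conditions become a feasible system of $O(m)$ difference constraints. Its coordinatewise largest solution is the vector of shortest-path distances from the reference node in the constraint graph, which has $n+1$ nodes and no negative cycle. This gives $V-V_{-i}$ for every driver. Negating the drivers' variables instead gives the values for the riders.

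A call thus reduces to one maximum-weight bipartite matching and two single-source shortest-path problems with possibly negative lengths. For polynomially bounded integer data, both problems can be solved deterministically in time $m^{1+o(1)}$ through minimum-cost flow [Chen et al., 2022, van den Brand et al., 2023]. Both can also be solved deterministically with $O(n\log^2n)$ bits when the edges are split between two parties [Blikstad et al., 2022, Theorem 1.2]. The latter result applies because, once $M$ and its data have been announced with $O(n\log n)$ bits, each constraint is known to at least one party. □
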